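\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ave}{\operatorname*{Ave}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf\Large How Many Subjects Must Be Smoothed Together\\ in Tensor-on-scalar Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Total variation regularized tensor-on-scalar regression smooths the outcomes of all $n$ subjects jointly, whereas two-stage methods smooth one subject at a time. We ask how much joint processing is needed. An estimator has \emph{order} $k$ if it is a sum of arbitrary functions of at most $k$ subjects each. We work with Gaussian white noise and coefficient maps in a total variation ball on a dyadic grid, under an explicit lower bound on the radius of the ball. In the one-sample design we determine the minimax risk of order-$k$ estimators up to constants for every $k$, except, for images, in a narrow window around a phase transition. For bounded, well-conditioned designs with a fixed number of covariates, when unsmoothed least squares is not already optimal, we find the order needed for the unrestricted minimax rate. For curves it is $\sqrt{n/\log n}$. For images it is $\sqrt{nL/\log(en/L)}$, where $L$ is an explicit logarithm of the problem size, truncated at $n$. The lower bounds come from the growth of an estimator's mean function in the complex plane. They are attained by a thresholding rule built on overlapping subsets of subjects.
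\end{abstract}

\section{Introduction}
\label{sec:intro}

Imaging and activity tracking studies record a noisy curve or image for each of $n$ subjects and relate it to a few scalar covariates. A common analysis de-noises each record and then runs ordinary least squares (OLS) at every location. \citet{liu} proposed Total Variation Regularized Tensor-on-scalar Regression (TVTR), which does both steps in one convex program. They argued that the simultaneous treatment is what protects weak signals shared by the subjects, and supported this by simulation. Their statistical theory consists of upper bounds for TVTR. It does not say whether a better de-noiser could rescue the two-stage analysis, or whether it would be enough to smooth a few subjects at a time.

We study these questions for the class of all sums of functions of at most $k$ subjects. The case $k=1$ contains every subject-wise de-noiser followed by OLS, and $k=n$ contains every estimator. Here is a special case of the answer. Suppose that $n\ge2$ subjects share a mean curve of length $M\ge 9n\log^{3/2}(en)$ and total variation at most one, observed in standard Gaussian noise. If $R_k$ is the minimax risk of the class, then
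\begin{equation}
\frac{R_1}{R_n}\asymp n^{1/3},\qquad
\frac{R_k}{R_n}\asymp 1+\Big(\frac{n}{k^2\log n}\Big)^{1/3}\quad(2\le k\le n).
\label{eq:ratio}
\end{equation}
Joint smoothing is therefore necessary, but about $\sqrt{n/\log n}$ subjects at a time suffice. The subsets have to overlap, since disjoint batches of size $k$ lose a factor $(n/k)^{1/3}$. Section~\ref{sec:theory} gives the results for images and for regression designs.

Unrestricted estimation over total variation classes is studied by \citet{mammen} and \citet{dj} for curves, and by \citet{hr} and \citet{swt} for images. \citet{dj} and \citet{swt} also prove that linear smoothers are suboptimal. Linear smoothers form a small part of our class $k=1$. A second line of work concerns averages of independent estimators, which reduce variance but not bias. \citet{ssz} give a lower bound for averaged empirical risk minimizers. \citet{low} and \citet{dsh} bound the bias--variance trade-off of arbitrary estimators, and the latter treat sparse normal means. Our scalar lower bound for $k=1$ rests on the $\chi^2$ inequality that they use. The main contribution here is the range $1<k<n$, where the summands are dependent and can cancel. To our knowledge no matching bounds were known in this range.

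The class itself comes from the theory of $U$-statistics \citep{hoeffding}. It is used in hypothesis testing under the names of low coordinate degree and samplewise degree \citep{hopkins,bbhls,kunisky}. The first step of our lower bound is the projection of the likelihood ratio from that literature, evaluated at complex parameters. Hadamard's convexity theorems have been used in minimax problems by \citet{psw}. Our upper bound uses unbiased estimators of entire functions, as in \citet{lns} and \citet{cailow}, and the familiar devices of Taylor expansion around a pilot estimator and amplification by voting. The square root in the threshold parallels the approximate degree of the OR function \citep{ns,bcwz}. The further logarithmic saving arises because a function of one Gaussian observation need not be a polynomial of low degree.

Section~\ref{sec:prep} fixes notation. Section~\ref{sec:model} introduces the model and the thresholding rule. Section~\ref{sec:theory} states the lower bounds and the resulting rates, and Section~\ref{sec:disc} discusses their scope. Proofs are in the appendices.

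\section{Preparations}
\label{sec:prep}

\subsection{Notations and Operations}
Write $[n]=\{1,\dots,n\}$. Outcomes live on the grid $[N]^d$, where $N\ge2$ is a power of two, and are stored as vectors of length $M=N^d$. We call them curves if $d=1$ and images if $d\ge2$. With $D$ the incidence matrix of the grid, $\TV(\gamma)=\|\gamma D\|_{\ell_1}$ is the sum of $|\gamma_u-\gamma_v|$ over adjacent pairs. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. The symbol $\Ave$ denotes a uniform average. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and, where they occur, on the parameters $p$, $\kappa$ and $\eps$ introduced below.

\subsection{TV de-noising and Haar coefficients}
The TV de-noiser maps $y\in\bR^M$ to the minimizer of $\frac12\|y-\gamma\|^2+\lambda\TV(\gamma)$. The orthonormal Haar basis consists of a constant vector and, at each level $1\le j\le\log_2N$, of $2^d-1$ wavelets on every dyadic cube of side $2^j$.

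\begin{lemma}
\label{lem:haar}
Let $\mu^{(j)}$ be the vector of level-$j$ coefficients of $\gamma$. Then $\|\mu^{(j)}\|_{\ell_1}\lesssim2^{j(1-d/2)}\TV(\gamma)$. If $d\ge2$, the $i$th largest wavelet coefficient in absolute value is $\lesssim\TV(\gamma)/i$. Consequently, for $d\ge2$ and $t>0$,
\[
\sum_{j,i}\min\{(\mu^{(j)}_i)^2,t^2\}\lesssim t\,\TV(\gamma).
\]
\end{lemma}

These facts are known. A level-$j$ wavelet has entries $\pm2^{-jd/2}$, and its opposite entries can be paired at distance $2^{j-1}$ along one axis. This gives the first bound, and summing over $j$ gives the second for $d\ge3$. For $d=2$ the second bound is the theorem of \citet{cdpx}, stated for discrete images in \citet[Section~4]{nw}.

\section{Model and Inference}
\label{sec:model}

\subsection{Regression Model}
We observe
\[
Y=X\Gamma+\epsilon,\qquad X\in\bR^{n\times p},\quad\Gamma\in\bR^{p\times M},
\]
where $\epsilon$ has independent $\mathcal N(0,\sigma^2)$ entries. Row $Y_i$ is the outcome of subject $i$. Let $\mathcal T(V)$ be the set of $\Gamma$ whose rows all have total variation at most $V$. The design is \emph{regular} if its entries lie in $[-1,1]$ and $X^TX\succeq\kappa nI_p$ for a fixed $\kappa>0$. The one-sample design $X=1_n$ is regular.

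\begin{definition}[Order]
An estimator has order $k$ if it can be written as
\[
\hat\Gamma=\sum_{S\subset[n],\,|S|\le k}\phi_S\big((Y_i)_{i\in S},U\big),
\]
where $U$ is a random seed independent of the data. The $\phi_S$ are arbitrary measurable maps and may depend on $X$, $V$ and $\sigma$. Put
\[
R_k(X)=\inf_{\hat\Gamma\text{ of order }k}\ \sup_{\Gamma\in\mathcal T(V)}\E\|\hat\Gamma-\Gamma\|_F^2,\qquad R_k=R_k(1_n).
\]
\end{definition}

The method TV\_OLS of \citet{liu} applies the TV de-noiser to each $Y_i$ and then runs OLS. It has order one, and this remains true with any other de-noiser. Linear combinations of fits to subsamples of size $k$ have order $k$, as do polynomials of degree $k$ in features computed subject by subject. TVTR, the minimizer of $\frac12\|Y-X\Gamma\|_F^2+\lambda\|X\Gamma D\|_{\ell_1}$, uses all subjects at once. The unrestricted minimax risk is $R_n(X)$.

Regular designs reduce to the one-sample design.

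\begin{lemma}
\label{lem:design}
Let $X$ be regular. Then $R_k(X)\ge R_k(1_n)$. If $k\ge p$, then also $R_k(X)\lesssim R_{\tilde k}(1_{\tilde n})$, where $\tilde n=1+\lfloor\kappa n/(2p^2)\rfloor$ and $\tilde k=\min\{\tilde n,\lfloor k/p\rfloor\}$.
\end{lemma}

\subsection{Algorithm}
We estimate one Haar coefficient at a time. Let $Z_1,\dots,Z_n$ be independent $\mathcal N(\theta,1)$ variables, and write $r_T(\theta)=\E_\theta(T-\theta)^2$ for a statistic $T$. We want $T$ to have order $k$ and to beat the sample mean at $\theta=0$ by a factor $e^{-\ell}$. The next definition gives the error that this costs at other values of $\theta$.

\begin{definition}[Effective threshold]
For $1\le k\le n$ and $\ell\ge1$, let
\[
\Lambda=\log\frac{en}{k},\qquad\Omega=k\sqrt\Lambda,\qquad\ell_*=(k-1)\Lambda,\qquad g(\ell)=\log\Big(e+\frac{n\ell}{\Omega^2}\Big),
\]
\[
\tau_-(\ell)=\sqrt{\frac\ell n}+\frac1\Omega\Big(1+\frac{\ell}{g(\ell)}\Big),\qquad\tau_+(\ell)=\sqrt{\frac\ell k}.
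\]
Set $\tau(\ell)=\tau_-(\ell)$ if $\ell\le\ell_*$, and $\tau(\ell)=\tau_+(\ell)$ otherwise. Write $\tau_1=\tau(1)$.
\end{definition}

Thus $\tau_1=1$ for $k=1$, and $\tau_1\asymp n^{-1/2}+\Omega^{-1}$ for $k\ge2$. The threshold $\tau_+$ is that of soft thresholding on batches of size $k$. To reach $\tau_-$ we first estimate a narrow bump function of $\theta$. Let
\[
h(x)=\int_{-1}^1(1-|v|)e^{ivx}\,dv=\Big(\frac{\sin(x/2)}{x/2}\Big)^2,\qquad b(x)=\min\{1,2/|x|\}.
\]
Given a frequency $\omega>0$, put $u(x)=h(\omega x)$ and $s=\lceil k/2\rceil$. For $z\in\mathbb C^n$, let $\av z$ be the mean of its coordinates and $\av z_S$ their mean over $S$. Define
\begin{equation}
F(z)=\Ave_{|S|=s}\ \sum_{j=0}^{s-1}\frac{u^{(j)}(\av z_S)}{j!}\big(\av z-\av z_S\big)^j,\qquad B=\E\big[F(Z+i\xi)\mid Z\big],
\label{eq:B}
\end{equation}
where $\xi\sim\mathcal N(0,I_n)$ is independent of $Z$. After the powers are expanded, each term involves at most $2s-1\le k$ subjects. Hence $B$ is a real statistic of order $k$.

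\begin{lemma}
\label{lem:bump}
Let $0<\delta\le1/2$ and $\omega\le\min\{\sqrt\delta\,\Omega/8,\sqrt n\}$. There is an absolute constant $C$ such that, for all $\theta\in\bR$,
\[
\E_\theta B=h(\omega\theta),\qquad\Var_\theta B\le C(\omega^2/n)^{1-\delta}\,b(\omega\theta)^2.
\]
\end{lemma}

Algorithm~\ref{alg} multiplies a sample mean by a vote among independent copies of $1-B$. The vote is written as a multilinear polynomial, so the output has order $1+qk'\le k$.

\begin{algorithm}[ht]
\caption{Thresholding with $k$ subjects at a time}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input}: $Z_1,\dots,Z_n$, order $k\ge2$, level $\ell\ge1$, constants $\delta$ and $K$.
\STATE Set $q=\min\{k-1,\lceil4\ell/g(\ell)\rceil\}$ and $\omega=1/(K\tau_-(\ell))$.
\STATE Set $n'=\lfloor n/(q+1)\rfloor$ and $k'=\lfloor k/(q+1)\rfloor$. Form disjoint groups $0,\dots,q$ of size $n'$.
\STATE Let $Z^{(0)}$ be the mean of group $0$. For $j\in[q]$, compute $B_j$ from group $j$ by \eqref{eq:B}, with $(n',k')$ in place of $(n,k)$.
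\STATE Set $P=\sum_{I\subset[q],\,|I|\ge(1-\delta)q}\ \prod_{j\in I}(1-B_j)\prod_{j\notin I}B_j$.
\STATE {\bf Output}: $T=Z^{(0)}P$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:up}
For every $\ell\ge1$ there is a statistic of order $k$ with
\[
r_T(\theta)\lesssim e^{-\ell}/n+\min\{\theta^2,\tau_+(\ell)^2\}\qquad\text{for all }\theta\in\bR.
\]
If $0<\eps\le1/2$ and $1\le\ell\le(1-\eps)\ell_*$, then Algorithm~\ref{alg}, with $\delta=\eps/3$ and a large enough $K=K(\eps)$, satisfies the same bound with $\tau_-$ in place of $\tau_+$.
\end{proposition}

\section{Theoretical Results}
\label{sec:theory}

Fix $0<\eps\le1/2$. The first result shows that these thresholds cannot be lowered.

\begin{proposition}
\label{prop:low}
Let $\ell\ge1$ satisfy either $\ell\le\ell_*$ or $\ell\ge(1+\eps)\ell_*$, and put $A=\sqrt{\max\{\Lambda,\ell\}}$. There is $c=c(\eps)>0$ such that no statistic of order $k$ satisfies
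\[
r_T(\theta)\le c\big(e^{-\ell}/n+\tau(\ell)|\theta|\big)\qquad\text{for all }|\theta|\le A.
\]
\end{proposition}

To apply it, the class must contain coefficients of size comparable to $A$. We assume
\begin{equation}
MV^2\ge\sigma^2n\log^{3/2}(en)\quad\text{if }d=1,\qquad V^2\ge\sigma^2\log(enM)\quad\text{if }d\ge2.
\tag{S}\label{S}
\end{equation}
For comparison, one jump of height $\sigma$ across the grid has total variation $\sigma M^{1-1/d}$.

\begin{theorem}[Minimax risk at every order]
\label{th:rate}
Let $X=1_n$ and $1\le k\le n$. Assume \eqref{S}, and put $Q=\sigma M/(nV\tau_1)$.
\begin{enumerate}
\item[(a)] If $Q\le e$, then $R_k\asymp\sigma^2M/n$.
\item[(b)] If $Q>e$ and $d=1$, then $R_k\asymp(\sigma^4MV^2\tau_1^2/n)^{1/3}$.
\item[(c)] If $Q>e$, $d\ge2$ and $|\log Q-\ell_*|\ge\eps\ell_*$, then $R_k\asymp\sigma V\tau(\log Q)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $d=1$, and assume \eqref{S} and $\sigma M\ge9nV$. Then (b) applies to every $k$ and gives \eqref{eq:ratio}. Now allow only the sets $S$ of one partition into batches of size $k$. The residuals within batches can be regarded as part of the seed. What remains is the order-one problem with $n/k$ subjects and noise level $\sigma/\sqrt k$. By (b), its risk is of order $(n/k)^{1/3}R_n$. So disjoint batches need $k\asymp n$.
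\end{remark}

\begin{remark}
For $k=1$ the last condition in (c) is vacuous, and $R_1\asymp\sigma V\sqrt{\log(\sigma M/(nV))}$. In this regime additional subjects help a two-stage method only inside a logarithm. For $k\ge2$ there is a phase transition at $Q=(en/k)^{k-1}$. The risk is of order $\sigma V\Lambda^{-1/2}$ at $\log Q=(1-\eps)\ell_*$, and of order $\sigma V\Lambda^{1/2}$ at $\log Q=(1+\eps)\ell_*$.
\end{remark}

The next theorem answers the question in the title. It does not exclude the transition window.

\begin{theorem}[The order needed for the minimax rate]
\label{th:order}
Fix $d$, $p$ and $\kappa$. Consider a sequence of problems with regular designs that satisfy \eqref{S}, in which $n\to\infty$ and $Q_0=\sigma M/(V\sqrt n)\to\infty$. Let $L=1$ if $d=1$, and $L=\min\{n,\log Q_0\}$ if $d\ge2$. For any sequence of orders $1\le k\le n$,
\[
R_k(X)=O\big(R_n(X)\big)\qquad\text{if and only if}\qquad\sqrt{\frac{nL}{\log(en/L)}}=O(k).
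\]
\end{theorem}

The condition on $Q_0$ removes the case where plain OLS is already optimal. Finally, we place the two methods of \citet{liu} at the two ends of the scale.

\begin{theorem}
\label{th:tv}
Let $d\ne2$, let $X$ be regular, and assume \eqref{S}. For a suitable non-random $\lambda\ge0$, the maximal risk of TV\_OLS over $\mathcal T(V)$ is of order $R_1(X)\asymp R_1$. In the setting of Theorem~\ref{th:order}, TVTR with a suitable non-random $\lambda$ has maximal risk $O(R_n(X))$.
\end{theorem}

The statement about TVTR follows by the usual argument for TV de-noising and is included for comparison. The statement about TV\_OLS shows that, for $d\ne2$, no change of de-noiser can improve the rate of the two-stage method.

\section{Conclusion and Discussion}
\label{sec:disc}

In the setting of Theorem~\ref{th:order}, the advantage of simultaneous smoothing over subject-wise smoothing holds against every de-noiser. Joint processing can nevertheless be cut from $n$ subjects to about $\sqrt{n/\log n}$ for curves, and no further.

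The order is a structural restriction and does not measure running time. Algorithm~\ref{alg} serves to show that the lower bounds are sharp, and we make no claim about its practical performance. The lower bounds do not cover a tuning parameter chosen from the pooled sample, or a nonlinear step applied after OLS, since either can raise the order to $n$. We have not determined the exact rate for images inside the window $|\log Q-\ell_*|<\eps\ell_*$, or for radii below \eqref{S}.

\appendix

\section{Proofs in Section~\ref{sec:model}}
By scaling we take $\sigma=1$ in both appendices.

\subsection{Proof of Lemma~\ref{lem:design}}
Given one-sample data $Y_i'$ with mean $\gamma$, put $Y_i=X_{i1}Y_i'+(1-X_{i1}^2)^{1/2}\xi_i$ with fresh standard Gaussian vectors $\xi_i$. This is the regression model in which the first row of $\Gamma$ is $\gamma$ and the others vanish. The map acts subject by subject, so it preserves the order. This proves the first bound.

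Suppose at most $\kappa n/(2p)$ rows of $X$ have been removed. Each row has squared norm at most $p$, so the remaining Gram matrix is at least $(\kappa n/2)I_p$. Every unit vector thus has inner product at least $\sqrt{\kappa/2}$ in absolute value with some remaining row. We can therefore choose $p$ rows, each at distance at least $\sqrt{\kappa/2}$ from the span of its predecessors. They form a matrix $X_I$ with $|\det X_I|\ge(\kappa/2)^{p/2}$, so $\|X_I^{-1}\|\le a$ for some $a=a(p,\kappa)\ge1$. Repeating the selection gives $\tilde n$ disjoint blocks $I$.

Each row of $X_I^{-1}Y_I/a$ is the corresponding row of $\Gamma/a$ plus white noise of variance at most one. Add noise to make the variance one, apply a one-sample estimator of order $\tilde k$ to each row, and multiply by $a$. The result has order $p\tilde k\le k$, which gives $R_k(X)\le pa^2R_{\tilde k}(1_{\tilde n})$.\qed

\subsection{Proof of Lemma~\ref{lem:bump}}
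The function $(1-|v|)v^r$ vanishes at $\pm1$. On $[-1,1]$ it has $L^1$ norm at most $1$ and total variation at most $2$. Integration by parts gives
\begin{equation}
|h^{(r)}(x)|\le b(x)\qquad(x\in\bR,\ r\ge0).
\label{eq:h}
\end{equation}
The function $F$ is entire of exponential type, which justifies the series manipulations below. The Hermite polynomials satisfy $\mathrm{He}_\alpha(x)=\E(x+i\xi)^\alpha$. Expanding $F$ at $\theta1_n$ gives $B=\sum_\alpha\partial^\alpha F(\theta1_n)\mathrm{He}_\alpha(Z-\theta1_n)/\alpha!$. Therefore $\E_\theta B=F(\theta1_n)=u(\theta)$, and
\[
\E_\theta B^2=\sum_\alpha\frac{|\partial^\alpha F(\theta1_n)|^2}{\alpha!}=\E|F(\theta1_n+\zeta)|^2,
\]
where $\zeta$ has independent circular complex Gaussian entries with $\E|\zeta_i|^2=1$. This is the isometry of \citet{bargmann}.

Put $d_S=\av z_S-\av z$. Expanding each $u^{(j)}(\av z_S)$ at $\av z$ yields
\[
F(z)=\sum_{r\ge0}\frac{a_r}{r!}\,u^{(r)}(\av z)\Ave_Sd_S^r,\qquad a_r=\sum_{j=0}^{s-1}(-1)^j\binom rj.
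\]
Here $a_0=1$, $a_r=0$ for $1\le r<s$, and $|a_r|\le2^r$. At $z=\theta1_n+\zeta$, the $d_S$ are jointly circular Gaussian and independent of $\av\zeta$. Their covariances are $\rho_{SS'}=|S\cap S'|/s^2-1/n$. By Wick's formula, $\E[d_S^r\,\overline{d_{S'}}^{\,r'}]$ equals $r!\rho_{SS'}^r$ if $r=r'$, and is zero otherwise. Hence
\[
\E_\theta B^2=\sum_{r\ge0}\frac{a_r^2}{r!}\Big(\sum_{j\ge0}\frac{u^{(r+j)}(\theta)^2}{j!\,n^j}\Big)\Ave_{S,S'}\rho_{SS'}^r.
\]
The term $r=j=0$ is $(\E_\theta B)^2$. By \eqref{eq:h} and $\omega^2\le n$,
\[
\Var_\theta B\le b(\omega\theta)^2\Big(\frac{2\omega^2}n+e\Sigma\Big),\qquad
\Sigma=\Ave_{S,S'}\sum_{r\ge s}\frac{(4\omega^2|\rho_{SS'}|)^r}{r!}\le2^{-s}\Big(\Ave_{S,S'}e^{8\omega^2|\rho_{SS'}|}-1\Big).
\]
Let $y=8\omega^2/s^2$. Since $k\le2s$, we have $y\le\delta\Lambda/2$. A given set of $j$ subjects lies in $S'$ with probability at most $(s/n)^j$, so
\[
\Ave_{S,S'}e^{y|S\cap S'|}\le\big(1+(e^y-1)s/n\big)^s\le\exp(ye^ys^2/n).
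\]
As $8\omega^2|\rho_{SS'}|\le y|S\cap S'|+ys^2/n$, we get $\Sigma\le2^{-s}xe^x$ with $x=2ye^ys^2/n=16(\omega^2/n)e^y$.

Using $k/n=e^{1-\Lambda}$ and $\Lambda e^{-\Lambda/2}\le2/e$, we find
\[
w:=\frac{\omega^2}ne^{\Lambda/2}\le\frac{\delta k}{64}\,e\Lambda e^{-\Lambda/2}\le\frac s{32}.
\]
Thus $x\le16w\le s/2$, and also $x\le16(\omega^2/n)^{1-\delta}w^\delta\le16s(\omega^2/n)^{1-\delta}$. It follows that $\Sigma\le16s(\sqrt e/2)^s(\omega^2/n)^{1-\delta}$. Since $\sqrt e<2$, the factor $s(\sqrt e/2)^s$ is bounded.\qed

\subsection{Proof of Proposition~\ref{prop:up}}
The $B_j$ need not lie in $[0,1]$, so we first check that the vote is stable.

\begin{lemma}
\label{lem:vote}
Let $0<\delta\le1/2$ and $\beta_0=3^{-1/\delta}$. Let $B_1,\dots,B_q$ be i.i.d.\ with mean $w\in[0,1]$ and variance $v\le\beta_0^2/2$. Put $\alpha=\|1-B_1\|_2$ and $\beta=\|B_1\|_2$, and define $P$ as in Algorithm~\ref{alg}. Then $\|P\|_2\le2$ and $\|1-P\|_2\le3\beta/\beta_0$. If $\alpha\le1$, then $\|P\|_2\le3^q\alpha^{(1-\delta)q}$.
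\end{lemma}

\begin{proof}
We have $\alpha,\beta\le2$. By independence and the triangle inequality, $\|P\|_2\le\sum_{j\ge(1-\delta)q}\binom qj\alpha^j2^{q-j}$. This gives the last claim, and shows that $\|P\|_2\le1$ if $\alpha\le\beta_0$.

The variable $1-P$ is the same sum taken over the sets $I$ with $q-|I|\ge j_1=\lfloor\delta q\rfloor+1$. If $\beta\le\beta_0$, then $\|1-P\|_2\le3^q\beta^{j_1}\le(\beta/\beta_0)^{j_1}\le\beta/\beta_0$, and so $\|P\|_2\le2$.

If $\alpha,\beta>\beta_0$, then $w$ and $1-w$ are at least $\beta_0/\sqrt2$, so $v\le w(1-w)$. Expanding $P$ in the variables $B_j-w$ gives $\E P^2=\sum_Ic_I(w)^2v^{|I|}$, which is nondecreasing in $v$. Its value at $v=w(1-w)$ is the value for Bernoulli variables, for which $P\in\{0,1\}$. Hence $\|P\|_2\le1$.

So $\|P\|_2\le2$ in all cases, and this gives $\|1-P\|_2\le3\le3\beta/\beta_0$ when $\beta>\beta_0$.
\end{proof}

\emph{The bound with $\tau_+$.} For a standard Gaussian $\xi$ and $x\ge0$,
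\begin{equation}
\E(|\xi|-x)_+^2\le e^{-x^2/2}.
\label{eq:soft}
\end{equation}
Form $\lfloor n/k\rfloor$ disjoint batches of size $k$, soft threshold each batch mean at $t=\sqrt{2\ell/k}$, and average. The amount of shrinkage is an odd $1$-Lipschitz function bounded by $t$, so the bias is at most $\min\{|\theta|,t\}$. Soft thresholding is itself $1$-Lipschitz. By \eqref{eq:soft}, one batch therefore has variance at most $\min\{1/k,\,2e^{-\ell}/k+2\theta^2\}$. Hence $r_T(\theta)\le4e^{-\ell}/n+3\min\{\theta^2,t^2\}$.

\emph{The bound with $\tau_-$.} The assumption forces $k\ge2$. Write $\tau=\tau_-(\ell)$, $g=g(\ell)$ and $\eta=q/(n\tau^2)$. From the definitions,
\begin{equation}
\tau\ge\sqrt{\ell/n},\qquad\tau\ge q/(4\Omega),\qquad q\le5\ell,\qquad\eta\le5.
\label{eq:par}
\end{equation}
Also $1\le k'\le n'$, $n'\ge n/(4q)$, $k'\ge k/(4q)$ and $n'/k'\ge n/(2k)$. So the value $\Omega'$ of $\Omega$ at $(n',k')$ is at least $\Omega/(6q)$, and
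\[
\omega\le24\,\Omega'/K,\qquad\omega^2/n'\le4\eta/K^2.
\]
For large $K$, Lemma~\ref{lem:bump} applies in every group and gives $\Var_\theta B_j\le\frac12\beta_0^2\,b(\omega\theta)^2$. Thus Lemma~\ref{lem:vote} applies, with $\beta^2\le2b(\omega\theta)^2$. By independence,
\[
r_T(\theta)=\|P\|_2^2/n'+\theta^2\|1-P\|_2^2.
\]
The second term is $\lesssim\theta^2b(\omega\theta)^2\lesssim\min\{\theta^2,\tau^2\}$. If $\theta^2\ge1/n'$, the first term obeys the same bound, since $\|P\|_2\le2$ and $1/n'\le20\tau^2$.

Let $\theta^2<1/n'$. Since $1/n'\le4q/n$, it suffices to show that $q\|P\|_2^2\le e^{-\ell}$. By \eqref{eq:h}, $(1-h(\omega\theta))^2\le\omega^2/n'$. Hence $\alpha^2\le(C+1)(4\eta/K^2)^{1-\delta}$, which is at most one for large $K$. Lemma~\ref{lem:vote} gives, with an absolute constant $C'$,
\begin{equation}
q\|P\|_2^2\le18^q\alpha^{2(1-\delta)q}\le(C'\eta/K^2)^{(1-\delta)^2q}.
\label{eq:null}
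\end{equation}
Suppose $q=\lceil4\ell/g\rceil$. Multiplying the first two bounds in \eqref{eq:par} gives $\eta\le4\Omega/\sqrt{n\ell}$. With $\eta\le5$, this yields $\eta\le10e^{-g/2}$. Since $(1-\delta)^2\ge1/2$, the right side of \eqref{eq:null} is at most $e^{-gq/4}\le e^{-\ell}$ for large $K$.

Suppose instead that $q=k-1$. Then
\[
\eta\le\frac{16\Omega^2}{nq}\le\frac{32k\Lambda}n\le\frac{32}\delta e^{-(1-\delta)\Lambda}.
\]
For large $K$ the right side of \eqref{eq:null} is at most $e^{-(1-\delta)^3\ell_*}\le e^{-(1-\eps)\ell_*}\le e^{-\ell}$.\qed

\section{Proofs in Section~\ref{sec:theory}}

We record some elementary facts. We have $\ell_*\le k\Lambda\le n$ and $n^{-1/2}\le\tau_1\le3$. For all $\ell\ge1$ we have $\tau_1\le3\tau(\ell)$, and $\tau_-(\ell)\le3\sqrt\Lambda$ if $\ell\le\ell_*$. Moreover,
\begin{equation}
\tau_\pm(a\ell)\le a\,\tau_\pm(\ell)\quad\text{for }a\ge1,\qquad\tau_+(\ell)\le2\ell\tau_1\quad\text{for }\ell\ge\ell_*/2.
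\label{eq:tau}
\end{equation}
The last bound is clear for $k=1$. For $k\ge2$ it follows from $\sqrt{k\ell}\ge\Omega/2$. In particular $\tau(\ell)\le2\ell\tau_1$ for all $\ell\ge1$.

\subsection{Proof of Proposition~\ref{prop:low}}
Let $a=1/100$ and $n^{-1/2}\le t\le A$. Suppose $T$ has order $k$ and
\begin{equation}
r_T(\theta)\le a^2\big(e^{-\ell}/n+t|\theta|\big)\qquad(|\theta|\le A).
\label{eq:hyp}
\end{equation}
We show that $t>n^{-1/2}$ and $t\ge c_1\tau(\ell)$, where $c_1=c_1(\eps)\in(0,1/3]$. The choice $t=\max\{n^{-1/2},c_1\tau(\ell)/2\}$, which is at most $A$, is then impossible. This proves the proposition with $c=a^2c_1/2$.

\emph{Step 1: growth of the mean function.} For $z\in\mathbb C$ let $\chi_i=e^{zZ_i-z^2/2}-1$ and $\chi_S=\prod_{i\in S}\chi_i$. Under $\theta=0$ the $\chi_i$ are independent and centered, with $\E_0|\chi_i|^2=e^{|z|^2}-1$. Since $\E_0T^2<\infty$, the function
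\[
m(z)=\E_0\Big[T\prod_i(1+\chi_i)\Big]=\sum_{S\subset[n]}\E_0[T\chi_S]
\]
is entire, and $m(\theta)=\E_\theta T$ for real $\theta$.

The terms with $|S|>k$ vanish. To see this, let $T^I$ be $T$ with the $Z_i$, $i\in I$, replaced by independent copies $Z_i'$. Each summand of $T$ ignores some index of $S$, so $\sum_{I\subset S}(-1)^{|I|}T^I=0$. Multiply by $\chi_S$ and take expectations. Every term with $I\ne\emptyset$ is zero, and hence so is $\E_0[T\chi_S]$.

The $\chi_S$ are orthogonal, so by the Cauchy--Schwarz inequality,
\[
|m(z)-m(0)|^2\le\frac{a^2e^{-\ell}}n\sum_{j=1}^k\binom nj\big(e^{|z|^2}-1\big)^j.
\]
The sum is at most $e^{n|z|^2}-1\le n|z|^2e^{n|z|^2}$. It is also at most $|z|^2e^{k|z|^2}\sum_{j=1}^k\binom nj$, and
\[
\sum_{j=1}^k\binom nj\le\Big(\frac nk\Big)^k\sum_{j=1}^k\frac{k^j}{j!}\le\Big(\frac nk\Big)^kke^{k-1}=ne^{\ell_*}.
\]
Hence the entire function $f(z)=(m(z)-m(0))/z$ satisfies
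\begin{equation}
|f(z)|^2\le a^2\exp\big(-\ell+\min\{n|z|^2,\ \ell_*+k|z|^2\}\big).
\label{eq:growth}
\end{equation}
The bias is at most $\sqrt{r_T}$, and $e^{-\ell}/n\le t^2$. So \eqref{eq:hyp} gives, for real $|\theta|\le A$,
\begin{equation}
|\theta|\,|f(\theta)-1|\le a\big(2t+\sqrt{t|\theta|}\big)\le3a|\theta+it|.
\label{eq:real}
\end{equation}
In particular $|f(t)|\ge1/2$. Comparison with \eqref{eq:growth} yields
\begin{equation}
nt^2>\ell,\qquad kt^2>\ell-\ell_*.
\label{eq:first}
\end{equation}
This proves $t>n^{-1/2}$, and settles the case $\ell\ge(1+\eps)\ell_*$.

\emph{Step 2: the effective bandwidth is $\Omega$.} Let $\ell\le\ell_*$. If $t>\sqrt\Lambda/8$, then $t\ge\tau_-(\ell)/24$ and we are done. Otherwise consider
\[
\Phi(z)=\frac{z(f(z)-1)}{z+it}
\]
on the closed upper half-disc of radius $\sqrt\Lambda$. By \eqref{eq:real}, $|\Phi|\le3a$ on the diameter. By \eqref{eq:growth}, $|\Phi|\le1+ae^{k\Lambda}\le e^{k\Lambda}$ on the arc. The harmonic measure of the arc seen from $z$ is
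\[
\frac2\pi\arg\frac{\sqrt\Lambda+z}{\sqrt\Lambda-z}\le\frac{4|z|}{\pi\sqrt\Lambda}.
\]
For $|z|=et$ this is at most $4t/\sqrt\Lambda\le1/2$. Since $\log|\Phi|$ is subharmonic, $|\Phi(z)|\le\sqrt{3a}\,e^{4\Omega t}$ at such points. Using $|z+it|\le2|z|$ and $f(\bar z)=\overline{f(z)}$, we obtain
\begin{equation}
|f(z)-1|\le\tfrac12e^{4\Omega t}\qquad\text{on the whole circle }|z|=et.
\label{eq:circle}
\end{equation}
As $|f(0)|\le a$, the maximum principle gives $e^{4\Omega t}\ge1.98$. Hence $\Omega t\ge1/6$.

\emph{Step 3: three circles.} By Hadamard's theorem, $\mathcal M(\rho)=\log\max_{|z|=\rho}|f(z)|$ is convex in $\log\rho$. Let $t_0=\sqrt{\ell/(2n)}<t$. By \eqref{eq:growth}, \eqref{eq:real} and \eqref{eq:circle},
\[
\mathcal M(t_0)\le\log a-\ell/4,\qquad\mathcal M(t)\ge-\log2,\qquad\mathcal M(et)\le\log2+4\Omega t.
\]
Comparing slopes gives
\[
\frac{\ell}{4\log(t/t_0)}\le2\log2+4\Omega t\le13\,\Omega t.
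\]
Either $t\ge\ell/\Omega$, or $\log(t/t_0)\le\frac12\log(2n\ell/\Omega^2)\le g(\ell)$. In both cases $\ell/(\Omega g(\ell))\le52t$. Together with \eqref{eq:first} and $1/\Omega\le6t$, this gives $\tau_-(\ell)\le59t$.\qed

\subsection{From one coefficient to an $\ell_1$ ball}
Projecting an estimator onto the parameter set can raise its order. We therefore use a version of the product prior argument that needs no projection.

\begin{lemma}
\label{lem:ball}
Let $\ell$ and $A$ be as in Proposition~\ref{prop:low}, and let $\varrho\ge2A$. Suppose each of $n$ subjects provides an independent $\mathcal N(\mu,I_J)$ vector. Every estimator of order $k$ satisfies
\[
\sup_{\|\mu\|_{\ell_1}\le\varrho}\E\|\hat\mu-\mu\|^2\gtrsim\min\{Je^{-\ell}/n,\ \varrho\,\tau(\ell)\}.
\]
\end{lemma}

\begin{proof}
Consider the risk functions of scalar statistics of order $k$ that are finite on $[-A,A]$. They are continuous there, because the densities with $|\theta|\le A$ are dominated by a multiple of the sum of the densities at $\pm A$. They form a convex set, because the seed can choose between two statistics. Let $\psi(\theta)=c(e^{-\ell}/n+\tau(\ell)|\theta|)$. By Proposition~\ref{prop:low}, this set is disjoint from the open convex set $\{f\in C[-A,A]:f<\psi\}$. The Hahn--Banach theorem gives a nonzero separating measure. It is positive, since the second set is closed under decreasing $f$. After normalizing, we have a probability measure $\pi$ on $[-A,A]$ such that
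\[
\int r_T\,d\pi\ge c\big(e^{-\ell}/n+\tau(\ell)\nu\big),\qquad\nu=\int|\theta|\,d\pi,
\]
for all these statistics.

Assume the supremum in the lemma is finite. Let $J'=\min\{J,1+\lfloor\varrho/(4\nu)\rfloor\}$, with $J'=J$ if $\nu=0$. Draw $\mu_1,\dots,\mu_{J'}$ independently from $\pi$ and set the other coordinates to zero. For $j\le J'$, the event $E_j=\{\sum_{i\ne j}|\mu_i|\le\varrho/2\}$ is independent of $\mu_j$. It has probability at least $1/2$ by Markov's inequality. On $E_j$ the vector $\mu$ lies in the ball for every $\mu_j\in[-A,A]$.

Condition on $E_j$, and regard the data in the other coordinates as part of the seed. Then $\hat\mu_j$ is a scalar statistic of order $k$ with finite risk on $[-A,A]$. So the supremum is at least
\[
\sum_{j\le J'}\E\big[1_{E_j}(\hat\mu_j-\mu_j)^2\big]\ge\frac{cJ'}2\big(e^{-\ell}/n+\tau(\ell)\nu\big).
\]
Finally, either $J'=J$ or $J'\nu\ge\varrho/4$.
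\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}
Note that $M/n=V\tau_1Q$, and that the rate in (b) equals $V\tau_1Q^{1/3}$. Condition \eqref{S} implies
\begin{equation}
VQ^{1/3}\gtrsim\sqrt\Lambda\ \text{ and }\ Q^{2/3}\le M\quad(d=1),\qquad V\ge1\ \text{ and }\ Q\le M\quad(d\ge2).
\label{eq:S}
\end{equation}

\emph{Lower bounds.} Enlarging $V$ by a factor $a\ge1$ multiplies $R_k$ by at most $a^2$. Indeed, one can apply an estimator for radius $V$ to the data $Y_i/a+(1-a^{-2})^{1/2}\xi_i$ and multiply the result by $a$. We may therefore use signals whose total variation is any constant multiple of $V$.

Since $\TV(\gamma)\le2d\|\gamma\|_{\ell_1}$, Lemma~\ref{lem:ball} gives
\begin{equation}
R_k\gtrsim\min\{Me^{-\ell}/n,\ V\tau(\ell)\}
\label{eq:lower}
\end{equation}
whenever $\ell$ is allowed in Proposition~\ref{prop:low} and $A\lesssim V$. For $d\ge2$, the latter holds for all $\ell\le\log M$ by \eqref{S}. The value $\ell=1$ is always allowed, since $\ell_*=0$ for $k=1$ and $\ell_*\ge1$ for $k\ge2$. Taking $\ell=1$ proves the lower bound in (a), where for $d=1$ we use \eqref{eq:S} and $Q\le e$ to get $A\lesssim V$.

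For (b), let $w=\lceil Q^{2/3}\rceil\le M$ and take $J=\lfloor M/w\rfloor$ disjoint intervals $I_j$ of length $w$. The curve $\gamma=\sum_j\mu_j1_{I_j}/\sqrt w$ has $\TV(\gamma)\le2\|\mu\|_{\ell_1}/\sqrt w$. The noise orthogonal to these curves can be regarded as part of the seed. By \eqref{eq:S}, Lemma~\ref{lem:ball} applies with $\ell=1$ and $\varrho$ a large constant multiple of $V\sqrt w$. It gives
\[
R_k\gtrsim\min\{M/(nw),\ V\tau_1\sqrt w\}\asymp V\tau_1Q^{1/3}.
\]

For (c), put $\ell_Q=\log Q$ and $\ell=\max\{1,(1-\eps/3)\ell_Q\}$. Either $\ell\le\ell_Q\le\ell_*$, or $\ell_Q\ge\ell\ge(1+\eps/2)\ell_*$. So \eqref{eq:lower} applies, with $\eps/2$ in place of $\eps$. By \eqref{eq:tau}, $\tau(\ell)\ge\tau(\ell_Q)/2$, and
\[
Me^{-\ell}/n\ge V\tau_1e^{\eps\ell_Q/3-1}\gtrsim V\tau_1\ell_Q\gtrsim V\tau(\ell_Q).
\]

\emph{Upper bounds.} The sample mean proves (a). In the other cases we estimate each Haar coefficient by a statistic of order $k$, using the sample mean for the constant vector. The resulting estimator has order $k$.

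For $d\ge2$, Proposition~\ref{prop:up} and Lemma~\ref{lem:haar} give
\begin{equation}
R_k\lesssim1/n+Me^{-\ell}/n+V\tau_\pm(\ell).
\label{eq:upper}
\end{equation}
Here $\tau_+$ may be used for every $\ell\ge1$, and $\tau_-$ for $1\le\ell\le(1-\eps)\ell_*$. At $\ell=\ell_Q$ the first two terms are each at most $V\tau_1\le3V\tau(\ell_Q)$. This proves (c).

Let $d=1$. Proposition~\ref{prop:up} with $\eps=1/2$ and \eqref{eq:tau} provide, for every $\ell\ge1$, a statistic with risk $\lesssim e^{-\ell}/n+\ell\tau_1|\theta|$. Let $j_0$ be the least integer with $2^{j_0}\ge Q^{2/3}$, so that $j_0\le\log_2M$. Use the sample mean at levels above $j_0$, and use $\ell=i+1$ at level $j_0-i$. By Lemma~\ref{lem:haar}, the risk is at most a constant times
\[
\frac{M2^{-j_0}}n+\sum_{i\ge0}\Big(\frac{M2^{-j_0}}n\Big(\frac2e\Big)^i+(i+1)2^{(j_0-i)/2}V\tau_1\Big)\lesssim V\tau_1Q^{1/3}.
\]
This proves (b).\qed

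\subsection{Proof of Theorem~\ref{th:order}}
In this proof constants may also depend on the sequence. Let $L_0=\log Q_0$. Put $\mathcal R=(MV^2/n^2)^{1/3}$ if $d=1$, and $\mathcal R=V\sqrt{L_0/n}$ if $d\ge2$.

We first restate the condition on $k$. Let $\varphi(x)=x^2\log(e/x)$ on $(0,1]$, so that $\varphi(k/n)=\Omega^2/n^2$. For $k^*=\sqrt{nL/\log(en/L)}$ we have $\varphi(k^*/n)\asymp L/n$. Since $\varphi(x)/x$ increases and $\varphi(x)/x^2$ decreases, $k^*=O(k)$ is equivalent to
\begin{equation}
\Omega^2\gtrsim nL.
\label{eq:cond}
\end{equation}
We show that $R_k(X)\gtrsim\mathcal R$ always, and that $R_k(X)\lesssim\mathcal R$ exactly when \eqref{eq:cond} holds. This suffices, because $k=n$ satisfies \eqref{eq:cond}.

\emph{Lower bounds.} By Lemma~\ref{lem:design}, $R_k(X)\ge R_k$. For $d=1$, Theorem~\ref{th:rate} gives
\[
R_k\gtrsim\mathcal R\min\{Q_0^{2/3},(n\tau_1^2)^{1/3}\}\gtrsim\mathcal R.
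\]
If $R_k\lesssim\mathcal R$, then $n\tau_1^2$ is bounded. This forces $k\ge2$ eventually, and then $\Omega^2\gtrsim n$.

For $d\ge2$, take $\ell=L_0/4$ if this is at most $\ell_*$, and otherwise take $\ell=L_0/2>2\ell_*$. Eventually $1\le\ell\le\log M$, and \eqref{eq:lower} gives
\[
R_k\gtrsim V\min\{e^{L_0/2}/\sqrt n,\ \tau(\ell)\}\gtrsim\mathcal R.
\]
Since $L_0\to\infty$, the bound $R_k\lesssim\mathcal R$ forces $\tau(\ell)\lesssim\sqrt{\ell/n}$. If $\ell>\ell_*$, this means $k\gtrsim n$, which implies \eqref{eq:cond}. If $\ell\le\ell_*$, then $x=\sqrt{n\ell}/\Omega$ satisfies $x\lesssim\log(e+x^2)$. Hence $x$ is bounded, which again implies \eqref{eq:cond}.

\emph{Upper bound.} Assume \eqref{eq:cond}, so that $k\to\infty$. In Lemma~\ref{lem:design} we have $\tilde k\asymp k$ and $n\lesssim\tilde n\le n$. Passing to $(\tilde n,\tilde k)$ preserves \eqref{S} and changes $\Omega$, $Q_0$, $L$ and $\mathcal R$ only by constant factors. So we may assume $X=1_n$.

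For $d=1$ we have $\tau_1\asymp n^{-1/2}$, and Theorem~\ref{th:rate}(b) gives $R_k\lesssim\mathcal R$. For $d\ge2$ use \eqref{eq:upper} with $\ell=L_0$. Its first two terms are at most $V/\sqrt n$. If $L_0\le\ell_*/2$, then $L=L_0$ and
\[
\tau_-(L_0)\lesssim\sqrt{L_0/n}+L_0/\Omega\lesssim\sqrt{L_0/n}.
\]
Otherwise $L\ge\ell_*/2\ge k\Lambda/4$. Then \eqref{eq:cond} gives $k\gtrsim n$, and $\tau_+(L_0)\lesssim\sqrt{L_0/n}$.\qed

\subsection{Proof of Theorem~\ref{th:tv}}
Let $\mathcal K=\{w:w\cdot\gamma\le\TV(\gamma)\text{ for all }\gamma\}$, and let $\xi\sim\mathcal N(0,I_M)$. The quantity $\Delta(\lambda,\varsigma)=\E\dist^2(\varsigma\xi,\lambda\mathcal K)$ is nondecreasing in $\varsigma\ge0$.

We use the standard basic inequality. Let $\hat\theta$ minimize $\frac12\|\theta+\epsilon-\cdot\|^2+\mathcal P(\cdot)$ over a subspace containing $\theta$, where $\mathcal P$ is a seminorm. Write the projection of $\epsilon$ onto the subspace as $w+v$, with $w$ in the dual unit ball of $\mathcal P$. The optimality condition gives
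\[
\|\hat\theta-\theta\|^2\le(w+v)\cdot(\hat\theta-\theta)+\mathcal P(\theta)-\mathcal P(\hat\theta)\le\|v\|\|\hat\theta-\theta\|+2\mathcal P(\theta),
\]
and hence
\begin{equation}
\|\hat\theta-\theta\|^2\le\|v\|^2+4\mathcal P(\theta).
\label{eq:basic}
\end{equation}

The TV de-noiser is $y\mapsto y-\Pi(y)$, where $\Pi$ is the projection onto $\lambda\mathcal K$. Its bias at $\theta$ is $-\bar w$, with $\bar w=\E\Pi(\theta+\xi)\in\lambda\mathcal K$. By symmetry $\E\Pi(\xi)=0$. Projections onto convex sets are firmly nonexpansive, so
\[
\|\bar w\|^2\le\E\|\Pi(\theta+\xi)-\Pi(\xi)\|^2\le\bar w\cdot\theta\le\lambda\TV(\theta).
\]
By \eqref{eq:basic} the total variance is at most $\Delta(\lambda,1)+4\lambda\TV(\theta)$. Each row of $X\Gamma$ has total variation at most $pV$, the de-noised rows are independent, and $\|(X^TX)^{-1}X^T\|_F^2\le p/(\kappa n)$. So TV\_OLS has risk $\lesssim\lambda V+\Delta(\lambda,1)/n$.

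For TVTR, let $H$ be the hat matrix. Row $i$ of $H\epsilon$ is white noise of variance $H_{ii}\le p/(\kappa n)$. Apply \eqref{eq:basic} to $\theta=X\Gamma$ and divide by $\kappa n$. This shows that TVTR has risk $\lesssim\lambda V+\Delta(\lambda,\sqrt{p/(\kappa n)})$.

Both bounds have the form
\begin{equation}
\lambda V+\Delta(\lambda,\varsigma)/(n\varsigma^2),\qquad\varsigma\asymp\tau_1,
\label{eq:form}
\end{equation}
where $\tau_1$ and $Q$ are evaluated at $k=1$ for TV\_OLS and at $k=n$ for TVTR. If $Q\le e$, the choice $\lambda=0$ gives $M/n$. Let $Q>e$. Remove the constant component of $\varsigma\xi$, and clip its level-$j$ coefficients at $\pm\varsigma x_j$. By Lemma~\ref{lem:haar}, the result lies in $\lambda\mathcal K$ for $\lambda=C\varsigma\sum_jx_j2^{j(1-d/2)}$ with a large enough $C$. The expected squared distance moved is bounded by \eqref{eq:soft}.

For $d=1$, take $j_0$ as in the proof of Theorem~\ref{th:rate}, $x_{j_0-i}=\sqrt{2i}$, and $x_j=0$ for $j>j_0$. Then $\lambda\lesssim\varsigma Q^{1/3}$ and $\Delta\lesssim\varsigma^2MQ^{-2/3}$, so \eqref{eq:form} is $\lesssim V\tau_1Q^{1/3}$. For $d\ge3$, take $x_j=\sqrt{2\log Q}$. Then $\lambda\lesssim\varsigma\sqrt{\log Q}$ and $\Delta\le\varsigma^2(1+M/Q)$, so \eqref{eq:form} is $\lesssim V\tau_1\sqrt{\log Q}$.

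For TV\_OLS these bounds match $R_1\le R_1(X)$ by Theorem~\ref{th:rate}. For TVTR they are $O(\mathcal R)$, and $\mathcal R\lesssim R_n(X)$ by the proof of Theorem~\ref{th:order}.\qed

\end{document}
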